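# Inference for a Regression Coefficient under Unknown Adaptive Designs Is Equivalent to Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one coefficient of a generalized linear model whose control part belongs to a given class of functions. The covariates may be chosen from past data by an unknown rule that changes arbitrarily over time, subject only to overlap. We construct a recursive online score in which the propensity score and the conditional variance, which cannot be estimated here, are replaced by forecasts. If the online complexity of the class is $o(\sqrt n)$, the resulting confidence interval (CI) is uniformly valid and asymptotically no longer than its counterpart for a known design.

We prove a converse for partially linear models with a binary response. For every bounded class, the coefficient can be estimated uniformly consistently if and only if the class is online learnable. The minimax exponent is $1/\max(2,q)$, where $q$ is the growth exponent of the sequential fat-shattering dimension. Thus adjusting for one monotone function, which permits root-$n$ inference for fixed covariates, becomes impossible under adaptivity. For $s$-sparse models with $p$ controls, our CI is valid when $s\log(np)=o(\sqrt n)$, with no stationarity, signal strength or restricted eigenvalue condition.

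**Keywords:** Adaptive data collection; Confidence interval; Defensive forecasting; Generalized linear models; Online learning.

## 1 Introduction

Most theory for inference on one coefficient in the presence of many controls assumes independent observations. This includes the de-sparsified Lasso (van de Geer et al., 2014) and the decorrelated score (Ning and Liu, 2017). Shi et al. (2021) introduced recursive online-score estimation (ROSE), which evaluates each observation on controls selected from earlier ones. Its leading term is a martingale, so the selection does not have to stabilize. Their theory requires i.i.d. data and sure screening, and online learning serves as a device for removing selection effects.

Many data sets are themselves collected online. We consider the model

$$\mathrm E(Y_t\mid \text{past},X_t,D_t)=\mu\{\theta_0D_t+f_0(X_t)\},\qquad f_0\in\mathcal F,\quad t=1,\dots,n,\tag{1}$$

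where $\theta_0$ is the target. The *design* is the sequence of conditional laws of $(X_t,D_t)$ given the past, and it is unknown. Taking $\mathcal F$ to be the sparse linear functions gives the high-dimensional generalized linear model (GLM). We ask which classes $\mathcal F$ can be adjusted for, and at what cost.

Existing methods need more information or more structure. One group uses known assignment probabilities (Hadad et al., 2021; Leiner et al., 2026). It includes the closest earlier work, Lin et al. (2025), which treats model (1). Online debiasing covers low-dimensional linear models (Khamaru et al., 2025) and sparse linear models with batched or autoregressive designs (Deshpande et al., 2023). On the negative side, Lin et al. (2023) showed that unrestricted adaptivity can multiply the error for one coordinate by the square root of the dimension. We therefore assume overlap, meaning that $D_t$ keeps some randomness given $X_t$ and the past. Even so, each conditional law of the design is sampled only once and cannot be estimated.

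This paper shows that online learning determines the answer.

1. For every class, a recursive score has error $O(n^{-1/2}+R_n/n)$, where $R_n$ is a chaining bound of the kind that controls regret in online regression. If $R_n=o(\sqrt n)$, it gives a valid Wald interval that loses nothing from ignorance of the design (Theorems 2.1 and 2.2).
2. For binary responses, online learnability is necessary, and the exponent in this rate cannot be improved for any class (Theorems 3.1 and 3.2).
3. For sparse GLMs, the i.i.d. rate survives arbitrary adaptivity with overlap. Given a suitable initial estimator, a valid interval can be computed in $O(p)$ operations per observation (Section 4).

Several ingredients are borrowed. The inverse standard deviation weights come from Luedtke and van der Laan (2016), as in ROSE. The forecasting rule is defensive forecasting (Vovk et al., 2005; Chernov et al., 2010), and the chaining follows Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015). Balancing regression errors in place of estimating a propensity score is the principle of Hirshberg and Wager (2021) for i.i.d. data. Our lower bound combines a hidden-confounder prior, in the spirit of Robins and Ritov (1997), with the tree search used against sampling algorithms by Ben-Eliezer and Yogev (2020) and Alon et al. (2021). To our knowledge, the resulting inference procedure and the characterization are new.

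Section 2 develops the estimator and Section 3 the converse. Section 4 treats sparse GLMs. Section 5 gives an extension and states the limitations. The proofs follow the references.

## 2 Models with a general control class

Let $(\mathcal G_t)$ be a filtration to which the observations are adapted. Put $\mathcal G_t^X=\sigma(\mathcal G_{t-1},X_t)$ and $\mathcal G_t^D=\sigma(\mathcal G_t^X,D_t)$. Write $\eta_t=\theta_0D_t+f_0(X_t)$ and $\varepsilon_t=Y_t-\mu(\eta_t)$. The known function $\mu$ is twice continuously differentiable with $\mu'>0$. Let $[x]_M$ denote $x$ clipped to $[-M,M]$. The constants $B,K,\bar c>0$ in the following conditions are known.

**(A1)** $|D_t|\le1$, $|\theta_0|\le B$, and $f_0$ belongs to a known class $\mathcal F$ of functions bounded by $B$. Moreover, $\mathrm E(\varepsilon_t\mid\mathcal G_t^D)=0$ and $\mathrm E(e^{|Y_t|}\mid\mathcal G_t^D)\le K$.

**(A2)** $\mathrm E\{\mathrm{Var}(D_t\mid\mathcal G_t^X)\mid\mathcal G_{t-1}\}\ge\bar c$.

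**(A3)** $\mathrm{Var}(Y_t\mid\mathcal G_t^D)=\phi_0\mu'(\eta_t)$ for a constant $\phi_0>0$, and an estimator $\hat\phi\overset{P}{\to}\phi_0$ is available.

The response conditions hold for Gaussian, logistic and Poisson regression. Condition (A2) is overlap. It places no restriction on how $X_t$ is chosen and assumes no model for $D_t$. Condition (A3) is used only for normal calibration.

Let $\underline w$ and $\overline w$ be the minimum and maximum of $\mu'$ on $[-2B,2B]$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\mu,B,K,\bar c$. The class $\mathcal F$ may depend on $n$.

### 2.1 Online complexity and forecasts

An *expert* is a measurable map from finite sequences $(x_1,\dots,x_t)$ to $[-B,B]$. A set of experts is a *$\delta$-cover* if, for every $f\in\mathcal F$ and every $x_1,\dots,x_n$, some member $h$ satisfies $|h(x_1,\dots,x_t)-f(x_t)|\le\delta$ for all $t\le n$. Let $N_n(\delta)$ be the smallest size of such a set. A cover in the supremum norm is one example.

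Take a nondecreasing sequence $H_l\ge1+l+\log N_n(2^{-l})$ and integers $0\le l_0\le l_1$. Define

$$R_n=n4^{-l_0}+H_{l_0}+\sum_{l=l_0+1}^{l_1}2^{-l}\big(\sqrt{nH_l}+H_l\big)+n2^{-l_1}.\tag{2}$$

The results hold for any choice that makes $R_n$ finite.

A *forecaster* announces a point $u_t$ in a compact convex set $\mathcal U\subset\mathbb R^k$, and later observes a residual $\xi_t\in\mathbb R^k$. It has finitely many *tests*, with positive weights $\pi_i$ summing to at most one. At round $t$, test $i$ is a continuous map $a_{it}:\mathcal U\to\mathbb R^k$. Put

$$\Omega_{it}=\pi_i\exp\sum_{j\le t}\big\{a_{ij}(u_j)^T\xi_j-L\|a_{ij}(u_j)\|_2^2\big\},\qquad G_t(u)=\sum_i\Omega_{i,t-1}a_{it}(u).$$

The forecaster announces the lexicographically smallest $u_t\in\mathcal U$ satisfying

$$G_t(u_t)^T(v-u_t)\le0\quad\text{for all }v\in\mathcal U.\tag{3}$$

A solution exists by Brouwer's theorem, applied to the map that projects $u+G_t(u)$ onto $\mathcal U$.

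We generate tests from *templates* $\psi_t(u,y)$, in which $y\in[-B,B]^2$ stands for the unknown pair $(\theta_0,f_0(X_t))$. Let $\mathcal E_l$ consist of all ordered pairs whose entries are experts from a minimal $2^{-l}$-cover or constants from a minimal $2^{-l}$-net of $[-B,B]$. For $h\in\mathcal E_l$, let $h_t$ be its value at $(X_1,\dots,X_t)$.

At level $l_0$, a template generates the tests $\lambda\psi_t(u,h_t)$ for $h\in\mathcal E_{l_0}$. At each level $l_0<l\le l_1$, it generates

$$\lambda_l2^l\{\psi_t(u,h_t)-\psi_t(u,h'_t)\}\,\mathbf 1\{\|h_t-h_t'\|_\infty\le3\cdot2^{-l}\},\qquad h\in\mathcal E_l,\ h'\in\mathcal E_{l-1},$$

where $\lambda_l=\lambda\min(1,\sqrt{H_l/n})$. The tests at level $l$ share the weight $2^{-l-1}$ equally. We fix $L$ sufficiently large and then $\lambda$ sufficiently small, depending only on $\mu,B,K,\bar c$.

### 2.2 An online estimator

The bias of a partial residual score is essentially an inner product between the treatment residuals and the errors in the control function. True propensity scores make this sum small by a martingale inequality. Rule (3) enforces the same inequality for the forecasts, whether or not they are close to the true scores.

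Run three separate forecasters as follows, for $t=1,\dots,n$.

**Step 1.** Before seeing $X_t$, forecast $u_t=\hat\sigma_t^2\in[\underline w\bar c,4\overline w]$. Use the four tests $\pm\lambda n^{-1/2}u^{-1}$ and $\pm\lambda n^{-1/2}u^{-1/2}$, each with weight $1/4$.

**Step 2.** After seeing $X_t$, forecast $u_t=(e_t,m_t)\in[-1,1]\times[-2B,2B]$. With $g=y_1e+y_2-m$, use the templates $(g,0)$, $(-g,0)$ and $(-y_1g,g)$.

**Step 3.** After seeing $D_t$, forecast $u_t=\hat\eta_t\in[-2B,2B]$, using the template $y_1D_t+y_2-u$. Put $w_t=\mu'(\hat\eta_t)$ and $Z_t=D_t-e_t$.

**Step 4.** After seeing $Y_t$, give the three forecasters the respective residuals

$$w_tZ_t^2-\hat\sigma_t^2,\qquad \frac{w_t}{\hat\sigma_t}\big(D_t-e_t,\ \hat\eta_t-m_t\big),\qquad Y_t-\mu(\hat\eta_t).$$

After round $n$, let $\hat\theta$ solve the linear equation

$$\sum_{t=1}^n\frac{Z_t}{\hat\sigma_t}\big\{Y_t-\mu(\hat\eta_t)+w_t(\hat\eta_t-m_t-\theta Z_t)\big\}=0.\tag{4}$$

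Put $\Gamma_n=n^{-1}\sum_tw_tZ_t^2/\hat\sigma_t$, and set $\hat\theta=0$ if $\Gamma_n=0$. The proposed CI is

$$\hat\theta\pm\frac{z_{\alpha/2}\hat\phi^{1/2}}{\sqrt n\,\Gamma_n}.\tag{5}$$

**Theorem 2.1.** *Under (A1) and (A2), for every $n$ and every design,*

$$\mathrm E\Big|n\Gamma_n(\hat\theta-\theta_0)-\sum_{t=1}^n\frac{Z_t\varepsilon_t}{\hat\sigma_t}\Big|\le CR_n,\qquad \mathrm E\big|[\hat\theta]_B-\theta_0\big|\le C\Big(\frac1{\sqrt n}+\frac{R_n}n\Big).$$

### 2.3 Asymptotic efficiency

Define

$$\sigma_t^2=\mathrm E\Big[\min_{e\in\mathbb R}\mathrm E\{\mu'(\eta_t)(D_t-e)^2\mid\mathcal G_t^X\}\ \Big|\ \mathcal G_{t-1}\Big].$$

In a GLM, $\sigma_t^2/\phi_0$ is the efficient information of round $t$ when the control function is unrestricted. All limits below hold along every sequence of parameters and designs satisfying the conditions, and are therefore uniform.

**Theorem 2.2.** *Assume (A1)–(A3) and $R_n=o(\sqrt n)$. Then*

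$$\frac{\sqrt n\,\Gamma_n(\hat\theta-\theta_0)}{\hat\phi^{1/2}}\overset d\to N(0,1),\qquad \Gamma_n\ge\frac1n\sum_{t=1}^n\sigma_t-o_p(1).$$

An oracle who knew the design and $f_0$ could use the efficient score of each round, divided by its true standard deviation. Its interval would be (5) with $n^{-1}\sum_t\sigma_t$ in place of $\Gamma_n$. Ours is asymptotically no longer. For i.i.d. data, the oracle length is the semiparametric bound of the generalized partially linear model (see Mammen and van de Geer, 1997).

## 3 Necessity of online learnability

Let $\mathcal F_0$ be a fixed nonempty class of functions from $\mathcal X_0$ to $[-1,1]$. It *$\delta$-shatters a tree of depth $N$* if there are points $x_\nu$ and numbers $z_\nu$, indexed by sign strings $\nu$ of length less than $N$, with the following property. For each $b\in\{\pm1\}^N$, some $f_b\in\mathcal F_0$ satisfies

$$b_t\{f_b(x_{b_{<t}})-z_{b_{<t}}\}\ge\delta/2,\qquad t=1,\dots,N,$$

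where $b_{<t}=(b_1,\dots,b_{t-1})$. The supremum of such $N$ is the *sequential fat-shattering dimension* $\mathrm{fat}_\delta$, which extends the dimension of Littlestone (1988).

The class is *online learnable* if some prediction rule has regret $o(n)$ against $\mathcal F_0$, in absolute loss, uniformly over sequences with labels in $[-1,1]$. Rakhlin et al. (2015) proved that this holds exactly when $\mathrm{fat}_\delta<\infty$ for all $\delta>0$.

Consider a binary response and the partially linear model

$$\Pr(Y_t=1\mid\mathcal G_t^D)=\mu\{\theta_0D_t+\gamma_0V_t+f_0(X_t)\},\qquad |\theta_0|\le3,\ |\gamma_0|\le2,\ f_0\in\mathcal F_0.\tag{6}$$

Here $V_t\in[-1,1]$ is one linear control, observed together with $X_t$, so (A1) holds with $B=3$. We require $0<\mu<1$ on $[-6,6]$, which allows logistic, probit and linear probability models.

We allow every design with $D_t\in\{0,1\}$ and $1/4\le\Pr(D_t=1\mid\mathcal G_t^X)\le3/4$. Let

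$$r_n=\inf_{\bar\theta}\sup\mathrm E|\bar\theta-\theta_0|,$$

with the infimum over all estimators and the supremum over these parameters and designs.

**Theorem 3.1.** *Let $n\ge2$ and suppose $\mathrm{fat}_\delta\ge\lceil20n\log n\rceil$. Put $\theta_1=\underline w\delta/(2\overline w)$. There are two laws for the data, within total variation distance $\overline w/n$, of the following kinds:*

*(i) a mixture of laws in (6) with $\theta_0=0$ and nonadaptive designs;*

*(ii) a law in (6) with $\theta_0=\theta_1$, in which each $D_t$ is a fair coin toss and only the controls are chosen adaptively.*

*Consequently, $r_n\ge\theta_1(1-\overline w/n)/2$.*

A confounded study with no effect can thus look the same as a randomized trial with a real effect. In the first, the position of later covariates records a confounder of round $t$. In the second, it records a variable generated from $D_t$ and $Y_t$.

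The next theorem is our main result. We take $\mathcal X_0$ countable only to avoid measurability questions. Define

$$q=\limsup_{\delta\downarrow0}\frac{\log(1+\mathrm{fat}_\delta)}{\log(1/\delta)}\in[0,\infty].$$

**Theorem 3.2.** *For every class $\mathcal F_0$, the following hold in model (6).*

*(i) $r_n\to0$ if and only if $\mathcal F_0$ is online learnable.*

*(ii) With the convention $1/\infty=0$,*

$$\limsup_{n\to\infty}\frac{\log r_n}{\log n}=-\frac1{\max(2,q)}.$$

*(iii) If $q<2$, then $r_n\asymp n^{-1/2}$ and one can take $R_n=o(\sqrt n)$.*

*The upper bounds are attained by the clipped solution of (4).*

Classical entropy does not give the same answer.

**Corollary 3.1.** *Consider logistic regression with linear predictor $\theta_0D_t+f_0(X_t)$, where $|\theta_0|\le3$ and $f_0:[0,1]\to[-1,1]$ is nondecreasing. Let the treatments be as above.*

*(i) If $X_1,\dots,X_n$ are fixed in advance, the conclusions of Theorem 2.2 hold, even when treatments are assigned adaptively.*

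*(ii) If the $X_t$ may be chosen adaptively, every estimator has worst-case mean absolute error at least $0.47$, for every $n$.*

## 4 High-dimensional generalized linear models

### 4.1 Estimation and inference

Let $X_t\in[-1,1]^p$ and $\eta_t=\theta_0D_t+X_t^T\beta_0$, with $|X_t^T\beta_0|\le B$.

**Corollary 4.1.** *Assume (A1), (A2), $\|\beta_0\|_1\le n$ and $\|\beta_0\|_0\le s$ for a known $1\le s\le p$. For $n\ge2$, one can take $R_n\le Cs\log(np)$, so that*

$$\mathrm E\big|[\hat\theta]_B-\theta_0\big|\le C\Big\{\frac1{\sqrt n}+\frac{s\log(np)}n\Big\}.$$

*If (A3) holds and $s\log(np)=o(\sqrt n)$, the conclusions of Theorem 2.2 hold.*

For $p\ge n$, this is the rate that Cai and Guo (2017) showed to be minimax for i.i.d. Gaussian linear models with unknown design covariance and $s\le p^a$, $a<1/2$. Here the controls may be adaptive and exactly collinear, and their coefficients may be arbitrarily weak.

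### 4.2 Computationally efficient procedure

The cover used in Corollary 4.1 is large. Suppose an initial chunk of data has supplied a $\mathcal G_0$-measurable estimator $(\tilde\theta,\tilde\beta)$. Put $\tilde\eta_t=\tilde\theta D_t+X_t^T\tilde\beta$ and $w_t=\mu'([\tilde\eta_t]_{2B})$. We replace Steps 2 and 3 by an exponentiated gradient update (Kivinen and Warmuth, 1997).

Fix $M\ge1$ and a positive sequence $\tau_n\to0$. Let $\zeta_n=\sqrt{\log(2p)/n}$ and $S_0=0$, and compute

$$\omega_{t,j}=\frac{\tau_n\sinh(\zeta_nS_{t-1,j})}{\zeta_n\sum_k\cosh(\zeta_nS_{t-1,k})},\qquad Z_t=[D_t-\omega_t^TX_t]_M,\qquad S_t=S_{t-1}+\frac{w_tZ_tX_t}{\hat\sigma_t}.$$

Here $\hat\sigma_t^2$ is forecast as in Steps 1 and 4, with range $[\underline w\bar c/(2\overline w),\overline wM^2]$ and with $L,\lambda$ also depending on $M$. Each round costs $O(p)$ operations. Define

$$\Gamma_n^*=\frac1n\sum_t\frac{w_tZ_tD_t}{\hat\sigma_t},\qquad \hat\theta^*=\tilde\theta+\frac1{n\Gamma_n^*}\sum_t\frac{Z_t\{Y_t-\mu(\tilde\eta_t)\}}{\hat\sigma_t}.$$

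Let $\bar\sigma_t^2=\min_\omega\mathrm E\{\mu'(\eta_t)(D_t-\omega^TX_t)^2\mid\mathcal G_{t-1}\}$. We use two further conditions.

**(B1)** $\bar\sigma_t^2\ge\bar c$, and every linear combination $T$ of $(D_t,X_t)$ satisfies $\mathrm E(T^4\mid\mathcal G_{t-1})\le K\{\mathrm E(T^2\mid\mathcal G_{t-1})\}^2$.

**(B2)** $\sqrt{\log(2p)}\,(|\tilde\theta-\theta_0|+\|\tilde\beta-\beta_0\|_1)=o_p(\tau_n)$ and $\sum_t(\tilde\eta_t-\eta_t)^2=o_p(\sqrt n)$.

Condition (B2) corresponds to the initial-estimator condition of Shi et al. (2021). Suppose the estimator has the usual Lasso rates from $s_n$ observations: $s\sqrt{\log p/s_n}$ in $\ell_1$ norm and $s\log p/s_n$ in mean squared prediction error. Then (B2) holds when $s\log p=o(\sqrt n)$ and both $s_n/n$ and $\tau_n$ vanish slowly enough.

**Theorem 4.1.** *Assume (A1), (A3), (B1) and (B2). Let $C_1=K\overline w^3/\underline w^2$ and $M^2\ge2C_1/\bar c$. Then*

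$$\frac{\sqrt n\,\Gamma_n^*(\hat\theta^*-\theta_0)}{\hat\phi^{1/2}}\overset d\to N(0,1),\qquad \Gamma_n^*\ge\frac1n\sum_t\Big(\bar\sigma_t^2-\frac{C_1}{M^2}\Big)^{1/2}-o_p(1).$$

### 4.3 Comparison with the de-sparsified Lasso and ROSE

For i.i.d. data, $\phi_0/\bar\sigma_t^2$ is the asymptotic variance of the de-sparsified Lasso. Theorem 4.1 matches it as $M$ increases, without sparsity of the precision matrix.

Recursive screening can be added. Suppose each round has a set of controls, selected from the past, that contains the support of $\beta_0$. Setting the other coordinates of $X_t$ to zero leaves the model intact. When Theorem 4.1 is applied to these reduced covariates, $\bar\sigma_t$ becomes the partial standard deviation given the selected controls. Up to the term $C_1/M^2$, this extends the length in equation (16) of Shi et al. (2021) to unknown adaptive designs.

## 5 Discussion

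### 5.1 Extension to average treatment effects

The construction does not depend on a constant effect. Let $D_t\in\{0,1\}$ have unknown propensity $P_t=\Pr(D_t=1\mid\mathcal G_t^X)\in[\bar c,1-\bar c]$. Suppose $Y_t=f^{(D_t)}(X_t)+\varepsilon_t$, with $f^{(0)},f^{(1)}\in\mathcal F$ and the moment conditions of (A1). The target is

$$\Theta_n=n^{-1}\sum_t\{f^{(1)}(X_t)-f^{(0)}(X_t)\}.$$

Forecast $Y_t$ in $[-B,B]$, with residual $Y_t-u$ and template $(1-D_t)y_1+D_ty_2-u$. Let $\hat f_t(d)$ be the forecast that would be made if $D_t=d$. Both values are available before $D_t$ is seen.

Put $\varphi(e)=1/e+1/(1-e)$. After seeing $X_t$, forecast $e_t\in[\bar c,1-\bar c]$, with residual $D_t-e_t$ and templates

$$\pm\Big\{\frac{y_2-\hat f_t(1)}e+\frac{y_1-\hat f_t(0)}{1-e}\Big\},\qquad \pm n^{-1/2}\varphi'(e).$$

With $Z_t=D_t/e_t-(1-D_t)/(1-e_t)$, define

$$\hat\Theta=n^{-1}\sum_t\big[\hat f_t(1)-\hat f_t(0)+Z_t\{Y_t-\hat f_t(D_t)\}\big].$$

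**Theorem 5.1.** *In this setting,*

$$\mathrm E\Big|n(\hat\Theta-\Theta_n)-\sum_tZ_t\varepsilon_t\Big|\le CR_n,\qquad \mathrm E\Big\{\sum_tZ_t^2-\sum_t\varphi(P_t)\Big\}_+\le C\sqrt nR_n.$$

Suppose $R_n=o(\sqrt n)$ and the errors are homoscedastic. Then the bias is negligible, and the leading variance is no larger than that of augmented inverse probability weighting with the true propensities.

### 5.2 Limitations

The converse is proved for binary responses. It identifies the exponent of the minimax rate, but not logarithmic factors, and it does not decide whether root-$n$ inference is possible at $q=2$. The example in Corollary 3.1 uses very finely spaced covariates. When $\sigma_t$ varies, we match the oracle's variance-stabilized interval, but do not show that this interval is the shortest possible. The general procedure is not computationally efficient, and we have not studied finite-sample performance numerically.

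# Supplement

## A Proofs

The four lemmas are stated where they are first needed and proved in Sections A.8–A.11.

### A.1 Proof of Theorem 2.1

Let $\mathcal H_t$ be the information available to a forecaster at round $t$, with $\mathcal G_{t-1}\subseteq\mathcal H_t\subseteq\mathcal G_t$. Its tests are $\mathcal H_t$-measurable and its residual is $\mathcal G_t$-measurable. Consider the condition

$$\mathrm E(e^{\|\xi_t\|_2}\mid\mathcal H_t)\le L/4,\qquad \mathrm E(\xi_t\mid\mathcal H_t)=\rho_t(v_t-u_t)\ \text{ for some }\rho_t\ge0,\ v_t\in\mathcal U.\tag{A.1}$$

**Lemma A.1.** *Assume (A.1), and suppose all tests have norm at most $1/L$. There is a random variable $U\ge0$ with $\mathrm EU\le1$ such that, simultaneously for all $i$,*

$$\sum_ta_{it}(u_t)^T\xi_t\le L\sum_t\|a_{it}(u_t)\|_2^2+\log(1/\pi_i)+U.$$

**Lemma A.2.** *Assume (A.1). Suppose the tests come from at most four templates, each continuous in $u$, bounded by $C$ and $C$-Lipschitz in $y$. For each sufficiently small constant $\lambda$, there is a random variable $\Lambda\ge0$ with $\mathrm E\Lambda\le C_\lambda R_n$ such that*

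$$\sum_t\psi_t^T\xi_t\le2L\lambda\sum_t\|\psi_t\|_2^2+\Lambda,\qquad \psi_t=\psi_t\big(u_t,(f_1(X_t),f_2(X_t))\big).$$

*This holds for every template and all $f_1,f_2$, each of which is a member of $\mathcal F$ or a constant in $[-B,B]$.*

All three forecasters satisfy the moment bound in (A.1) for large $L$. The mean condition holds for the following reasons.

- For the first, $e_t$ is $\mathcal G_t^X$-measurable. Hence (A2) gives $\mathrm E(w_tZ_t^2\mid\mathcal G_{t-1})\in[\underline w\bar c,4\overline w]$.
- For the second, take $v_t$ to be the conditional mean of $(D_t,\hat\eta_t)$ weighted by $w_t/\hat\sigma_t$. It lies in $\mathcal U$ by convexity.
- For the third, take $v_t=\eta_t$ and use the monotonicity of $\mu$.

Put $\Delta_t=\eta_t-\hat\eta_t$ and $g_t=\theta_0e_t+f_0(X_t)-m_t$. Then

$$\hat\eta_t-m_t-\theta_0Z_t=g_t-\Delta_t.\tag{A.2}$$

We apply Lemma A.2 with $(f_1,f_2)=(\theta_0,f_0)$. Both $w_t$ and $\hat\sigma_t$ lie between positive constants.

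*Step 1: the prediction error.* The third forecaster gives

$$\sum_t\Delta_t\{Y_t-\mu(\hat\eta_t)\}\le2L\lambda\sum_t\Delta_t^2+\Lambda.$$

Given $\mathcal G_t^D$, the $t$th term on the left has mean at least $\underline w\Delta_t^2$. For small $\lambda$, taking expectations yields

$$\mathrm E\sum_t\Delta_t^2\le CR_n.\tag{A.3}$$

*Step 2: the balance.* By (A.2), the template $(-y_1g,g)$ gives

$$\sum_t\frac{w_t}{\hat\sigma_t}g_t(g_t-\Delta_t)\le2L\lambda(1+B^2)\sum_tg_t^2+\Lambda.$$

Since $g(g-\Delta)\ge(g^2-\Delta^2)/2$, a small $\lambda$ and (A.3) give $\mathrm E\sum_tg_t^2\le CR_n$. The templates $(\pm g,0)$ then give

$$\mathrm E\Big|\sum_t\frac{w_tZ_tg_t}{\hat\sigma_t}\Big|\le CR_n.\tag{A.4}$$

*Step 3: the expansion.* By (4) and (A.2),

$$n\Gamma_n(\hat\theta-\theta_0)=\sum_t\frac{Z_t}{\hat\sigma_t}\big[\varepsilon_t+\{\mu(\eta_t)-\mu(\hat\eta_t)-w_t\Delta_t\}+w_tg_t\big].$$

The expression in braces is at most $C\Delta_t^2$ in absolute value. The first assertion follows from (A.3) and (A.4).

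*Step 4: the denominator.* Lemma A.1, applied to the four tests of the first forecaster, gives

$$\mathrm E\Big|\sum_t\frac{w_tZ_t^2}{\hat\sigma_t^2}-n\Big|+\mathrm E\Big|n\Gamma_n-\sum_t\hat\sigma_t\Big|\le C\sqrt n.\tag{A.5}$$

Hence $\Pr(\Gamma_n<c)\le Cn^{-1/2}$ for some $c>0$. On that event the clipped error is at most $2B$. Off that event, use the first assertion and $\mathrm E(\sum_tZ_t\varepsilon_t/\hat\sigma_t)^2\le Cn$. This proves the second assertion. ∎

### A.2 Proof of Theorem 2.2

By (A.3) and the Cauchy–Schwarz inequality,

$$\mathrm E\sum_t|\mu'(\eta_t)-w_t|Z_t^2\le C\sqrt{nR_n}=o(n).\tag{A.6}$$

The variables $Z_t\varepsilon_t/(\hat\sigma_t\sqrt{n\phi_0})$ are martingale differences, with conditioning on $\mathcal G_t^D$. By (A3), (A.5) and (A.6), the sum of their conditional variances tends to one in probability. The sum of their conditional third absolute moments is $O(n^{-1/2})$. These two facts imply convergence of their sum to $N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1). Theorem 2.1 and Slutsky's theorem give the first assertion.

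Since $e_t$ is $\mathcal G_t^X$-measurable, $\mathrm E\{\mu'(\eta_t)Z_t^2\mid\mathcal G_{t-1}\}\ge\sigma_t^2$. Also, $\hat\sigma_t$ is $\mathcal G_{t-1}$-measurable. By (A.6) and Chebyshev's inequality for bounded martingale differences,

$$\Gamma_n\ge n^{-1}\sum_t\sigma_t^2/\hat\sigma_t-o_p(1).$$

By (A.5), we also have $\Gamma_n=n^{-1}\sum_t\hat\sigma_t+o_p(1)$. Average these two relations and use $(\sigma_t^2/\hat\sigma_t+\hat\sigma_t)/2\ge\sigma_t$. ∎

### A.3 Proof of Theorem 3.1

In a shattered tree, the size of $f_b(x_{b_{<t}})$ might reveal later signs. The following lemma removes this possibility.

**Lemma A.3.** *Under the assumption of Theorem 3.1, there is a tree of depth $n$ with points $x_\nu$, numbers $a_\nu^\pm\in[-1,1]$ and functions $f_b\in\mathcal F_0$ such that*

$$a_\nu^+-a_\nu^-\ge\delta,\qquad \big|f_b(x_{b_{<t}})-a_{b_{<t}}^{b_t}\big|\le n^{-2}$$

*for all nodes $\nu$, all $b\in\{\pm1\}^n$ and all $t\le n$.*

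*Step 1: parameters at a node.* Write $\mu(a_\nu^\pm)=\bar\mu_\nu\pm d_\nu$, so that $d_\nu\ge\underline w\delta/2$. The continuous function

$$\rho\mapsto\mu^{-1}(\bar\mu_\nu+\rho d_\nu)-\mu^{-1}(\bar\mu_\nu-\rho d_\nu)$$

vanishes at zero and is at least $d_\nu/\overline w\ge\theta_1$ at $\rho=1/2$. Choose $\rho_\nu\in(0,1/2]$ at which it equals $\theta_1$.

Put $o_\nu=\mu^{-1}(\bar\mu_\nu-\rho_\nu d_\nu)\in[-1,1]$. Fix any $f_*\in\mathcal F_0$ and put $v_\nu=\{o_\nu-f_*(x_\nu)\}/2\in[-1,1]$. Since $\delta\le2$, we have $\theta_1\le1$.

*Step 2: the confounded study.* For $b\in\{\pm1\}^n$, take $(\theta_0,\gamma_0,f_0)=(0,0,f_b)$. At round $t$, with $\nu=b_{<t}$, set $(V_t,X_t)=(v_\nu,x_\nu)$. Draw $D_t$ independently with success probability $(1+\rho_\nu b_t)/2$. For each $b$, this is an allowed nonadaptive design. Let $Q$ be the mixture of these laws over uniform $b$.

Let $Q'$ be defined in the same way, but with success probability $\mu(a_\nu^{b_t})$ for $Y_t$. By Lemma A.3, $Q$ and $Q'$ are within total variation distance $n\cdot\overline wn^{-2}=\overline w/n$.

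Under $Q'$, the conditional law of $(b_t,D_t,Y_t)$ given the earlier triples depends only on $\nu$. Call it $q_\nu$. Under $q_\nu$, $D_t$ is a fair coin toss, and Bayes' rule gives

$$q_\nu(Y=1\mid D)=\bar\mu_\nu+(2D-1)\rho_\nu d_\nu=\mu(o_\nu+\theta_1D).\tag{A.7}$$

*Step 3: the randomized trial.* Take $(\theta_0,\gamma_0,f_0)=(\theta_1,2,f_*)$. The design starts at the root. At node $\nu$, it sets $(V_t,X_t)=(v_\nu,x_\nu)$ and tosses a fair coin for $D_t$. The linear predictor is $o_\nu+\theta_1D_t$. By (A.7), $(D_t,Y_t)$ therefore has its marginal law under $q_\nu$.

After observing $Y_t$, the design draws $b_t$ from $q_\nu(\cdot\mid D_t,Y_t)$ and moves to that child. Each triple has conditional law $q_\nu$, so the data have law exactly $Q'$.

*Step 4: the risk.* For any estimator, $|\bar\theta|+|\bar\theta-\theta_1|\ge\theta_1$. Integrating against $\min(Q,Q')$ gives

$$\mathrm E_Q|\bar\theta|+\mathrm E_{Q'}|\bar\theta-\theta_1|\ge\theta_1(1-\overline w/n).$$

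Each term is at most the worst-case risk of $\bar\theta$. ∎

### A.4 Proof of Theorem 3.2

The next lemma is due, up to constants, to Ben-David et al. (2009) for binary classes and to Rakhlin et al. (2015) in general.

**Lemma A.4.** *For $0<\delta\le1$, the class $\mathcal F_0$ has a $\delta$-cover with at most $(5n/\delta)^{\mathrm{fat}_\delta}$ experts.*

Combine this cover with a grid for $\gamma_0$. For the control class in (6), we may then take

$$H_l=C(1+\mathrm{fat}_{2^{-l-1}})(l+\log n),\qquad n\ge2.$$

Condition (A2) holds with $\bar c=3/16$. Thus Theorem 2.1 gives $r_n\le C(n^{-1/2}+R_n/n)$.

*Step 1: consistency.* If all the dimensions are finite, take $l_0=l_1=l$ fixed. Then $\limsup_nr_n\le C2^{-l}$ for every $l$, so $r_n\to0$. If some $\mathrm{fat}_\delta$ is infinite, Theorem 3.1 gives $\liminf_nr_n>0$. This proves (i).

*Step 2: upper bounds on the rate.* Constants may now depend on $\mathcal F_0$ and on $q'$ below. If $q=\infty$, the bound $r_n\le3$ suffices. Otherwise take $q'>\max(q,1)$ with $q'\ne2$. We may use $H_l=C2^{lq'}\log n$. Choose

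$$l_0=\lfloor(\log_2n)/(2+q')\rfloor,\qquad l_1=\lceil(\log_2n)/q'\rceil.$$

The sums in (2) are geometric, and

$$R_n\le C\big\{n^{q'/(2+q')}+n^{1-1/q'}\big\}\log n.\tag{A.8}$$

For $q'<2$ this is $o(\sqrt n)$. For $q'>2$ the second term dominates, so $r_n\le Cn^{-1/q'}\log n$.

*Step 3: lower bounds on the rate.* With fixed controls and fair coin treatments, the laws at $\theta_0=0$ and $\theta_0=a/\sqrt n$ have Kullback–Leibler divergence at most $Ca^2$. For a small constant $a$, Pinsker's inequality and the argument of Step 4 in Section A.3 give $r_n\ge cn^{-1/2}$.

Now let $0<q'<q$. There is a sequence $\delta_k\to0$ with $\mathrm{fat}_{\delta_k}\ge\delta_k^{-q'}$. Let $n_k$ be the largest integer with $\lceil20n_k\log n_k\rceil\le\delta_k^{-q'}$. Then $\log n_k\sim q'\log(1/\delta_k)$, and Theorem 3.1 gives

$$r_{n_k}\ge c\delta_k=n_k^{-1/q'+o(1)}.$$

For $q<2$, the bounds give (iii) and hence (ii). For $q\ge2$, let $q'\to q$ in Steps 2 and 3 to obtain (ii). ∎

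### A.5 Proofs of Corollaries 3.1 and 4.1

For Corollary 3.1(i), restrict the class to the $n$ fixed covariate values. After rounding to a grid of mesh $\delta$, a monotone function is determined by at most $2/\delta+1$ crossing positions. Each has at most $n+1$ possibilities. Hence $\log N_n(\delta)\le(2/\delta+1)\log(n+1)$, and (A.8) with $q'=3/2$ gives $R_n=o(\sqrt n)$.

For (ii), bisect $(0,1)$ repeatedly, with $x_\nu$ the current midpoint. Move to the left half when $b_t=1$ and to the right half otherwise. Let $f_b$ jump from $-1$ to $1$ at the midpoint of the final interval. Then $f_b(x_{b_{<t}})=b_t$ exactly.

Apply the construction of Section A.3 with $a_\nu^\pm=\pm1$ and $\rho_\nu=1/2$, so that $Q=Q'$. Now $o_\nu$ is a constant, and hence is itself an allowed control function. No linear control is needed. The effect is

$$\theta_1=2\,\mathrm{logit}\{1/4+\mu(1)/2\}>0.94,$$

and the risk is at least $\theta_1/2$.

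For Corollary 4.1, use the class of functions $[x^T\beta]_B$ with $\|\beta\|_0\le s$ and $\|\beta\|_1\le n$. Rounding the nonzero coordinates to a grid of mesh $\delta/s$ gives $N_n(\delta)\le\{p(2ns/\delta+3)\}^s$. With $l_0=l_1=\lceil\log_2n\rceil$, we obtain $R_n\le Cs\log(np)$. Apply Theorems 2.1 and 2.2. ∎

### A.6 Proof of Theorem 4.1

Constants may now depend on $M$.

*Step 1: clipping.* Condition on $\mathcal G_{t-1}$, and let $T=D_t-\omega_t^TX_t$. Since $\mathrm E\{\mu'(\eta_t)T^2\}\ge\bar\sigma_t^2$, there is a multiple $T'$ of $T$ with $|T'|\le|T|$ and $\mathrm E\{\mu'(\eta_t)T'^2\}=\bar\sigma_t^2\le\overline w$. We have

$$Z_t^2\ge\min(T'^2,M^2)\ge T'^2-T'^4/M^2.$$

By (B1),

$$\mathrm E\{\mu'(\eta_t)Z_t^2\mid\mathcal G_{t-1}\}\ge\bar\sigma_t^2-C_1/M^2\ge\bar c/2.\tag{A.9}$$

The variance forecaster therefore satisfies (A.1). So (A.5) holds, with $\Gamma_n=n^{-1}\sum_tw_tZ_t^2/\hat\sigma_t$.

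*Step 2: balance.* Define

$$\Psi(S)=\tau_n\zeta_n^{-2}\log\Big\{p^{-1}\sum_j\cosh(\zeta_nS_j)\Big\}.$$

Then $\omega_t=\nabla\Psi(S_{t-1})$, $\Psi(0)=0$ and $z^T\nabla^2\Psi(S)z\le\tau_n\|z\|_\infty^2$. Summing Taylor's inequality over the rounds gives

$$\Psi(S_n)\le\sum_t\frac{w_tZ_t\,\omega_t^TX_t}{\hat\sigma_t}+Cn\tau_n.$$

Since $Z_t(D_t-\omega_t^TX_t)\ge Z_t^2$, it follows that

$$n\Gamma_n^*\ge n\Gamma_n+\Psi(S_n)-Cn\tau_n.\tag{A.10}$$

As $\Psi\ge0$, this gives $\Gamma_n^*\ge\Gamma_n-C\tau_n$. As $\Gamma_n^*\le C$, it also gives $\Psi(S_n)\le Cn$. Finally, $\Psi(S)\ge\tau_n(\|S\|_\infty/\zeta_n-n)$, and hence

$$\|S_n\|_\infty\le C\tau_n^{-1}\sqrt{n\log(2p)}.\tag{A.11}$$

*Step 3: the limit.* Put $\Delta_t=\eta_t-\tilde\eta_t$. By (B2), $\max_t|\Delta_t|=o_p(1)$. On the event that this maximum is at most one, $\mu(\eta_t)-\mu(\tilde\eta_t)=w_t\Delta_t+O(\Delta_t^2)$. Thus, with probability tending to one,

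$$n\Gamma_n^*(\hat\theta^*-\theta_0)=\sum_t\frac{Z_t\varepsilon_t}{\hat\sigma_t}+S_n^T(\beta_0-\tilde\beta)+O\Big(\sum_t\Delta_t^2\Big).$$

The last two terms are $o_p(\sqrt n)$ by (A.11) and (B2). Also, $\sum_t|\mu'(\eta_t)-w_t|Z_t^2=o_p(n)$. The argument of Section A.2 gives the normal limit. With (A.9), it also gives the stated lower bound for $\Gamma_n$, and (A.10) transfers that bound to $\Gamma_n^*$. ∎

### A.7 Proof of Theorem 5.1

Both forecasters satisfy (A.1). Apply Lemma A.2 with $(f_1,f_2)=(f^{(0)},f^{(1)})$, and put $\Delta_t(d)=f^{(d)}(X_t)-\hat f_t(d)$. As in (A.3), $\mathrm E\sum_t\Delta_t(D_t)^2\le CR_n$. Each $\Delta_t(d)$ is $\mathcal G_t^X$-measurable, so overlap gives

$$\mathrm E\sum_t\{\Delta_t(0)^2+\Delta_t(1)^2\}\le CR_n.$$

Direct calculation shows that

$$n(\hat\Theta-\Theta_n)-\sum_tZ_t\varepsilon_t=\sum_t(D_t-e_t)\Big\{\frac{\Delta_t(1)}{e_t}+\frac{\Delta_t(0)}{1-e_t}\Big\}.$$

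The first pair of templates bounds the expected absolute value of the right side by $CR_n$.

Next, $Z_t^2=\varphi(e_t)-\varphi'(e_t)(D_t-e_t)$. Convexity gives $\varphi(e_t)\le\varphi(P_t)-\varphi'(e_t)(P_t-e_t)$. Therefore

$$\sum_t\{Z_t^2-\varphi(P_t)\}\le-2\sum_t\varphi'(e_t)(D_t-e_t)+\sum_t\varphi'(e_t)(D_t-P_t).$$

By the second pair of templates, the first sum has expected absolute value at most $C\sqrt nR_n$. The second is a martingale with bounded increments, so its expected absolute value is at most $C\sqrt n$. ∎

### A.8 Proof of Lemma A.1

Condition on $\mathcal H_t$, and write $\bar\xi=\mathrm E\xi_t$. By (A.1), $L\ge4$ and $\|\bar\xi\|_2\le L/4$. If $\|a\|_2\le1/L$, then $|a^T\bar\xi|\le1/4$ and

$$e^{a^T\xi_t}\le1+a^T\xi_t+\tfrac12\|a\|_2^2\|\xi_t\|_2^2e^{\|\xi_t\|_2/4}\le1+a^T\xi_t+\|a\|_2^2e^{\|\xi_t\|_2}.$$

Consequently,

$$\mathrm Ee^{a^T\xi_t}\le1+a^T\bar\xi+L\|a\|_2^2/4\le(1+a^T\bar\xi)e^{L\|a\|_2^2}.$$

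Let $\Phi_t=\sum_i\Omega_{it}$. Summing over the tests and using (3),

$$\mathrm E(\Phi_t\mid\mathcal H_t)\le\Phi_{t-1}+\rho_tG_t(u_t)^T(v_t-u_t)\le\Phi_{t-1}.$$

Thus $\mathrm E\Phi_n\le1$. Take $U=\log(1+\Phi_n)$. Then $\mathrm EU\le1$, and the assertion follows from $\Omega_{in}\le\Phi_n$. ∎

### A.9 Proof of Lemma A.2

For small $\lambda$, all tests have norm at most $1/L$. A test at level $l$ has $\log(1/\pi_i)\le CH_l$. Let $U$ be as in Lemma A.1.

Given $(f_1,f_2)$ and the realized covariates, choose $h^l\in\mathcal E_l$ within $2^{-l}$ of $(f_1(X_t),f_2(X_t))$ in each coordinate at every round. This choice may depend on all the data, because Lemma A.1 holds simultaneously for all tests. Write $\psi_t^l=\psi_t(u_t,h_t^l)$. Below, $C$ may depend on $\lambda$.

At level $l_0$, Lemma A.1 gives

$$\sum_t(\psi_t^{l_0})^T\xi_t\le L\lambda\sum_t\|\psi_t^{l_0}\|_2^2+C(H_{l_0}+U)\le2L\lambda\sum_t\|\psi_t\|_2^2+C(n4^{-l_0}+H_{l_0}+U).$$

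For the pair $(h^l,h^{l-1})$, the indicator in the test equals one at every round. Hence

$$\sum_t(\psi_t^l-\psi_t^{l-1})^T\xi_t\le\frac{C2^{-l}}{\lambda_l}(n\lambda_l^2+H_l+U)\le C2^{-l}\big(\sqrt{nH_l}+H_l\big)(1+U).$$

Finally, $\sum_t(\psi_t-\psi_t^{l_1})^T\xi_t\le C2^{-l_1}\sum_t\|\xi_t\|_2$. Adding these bounds proves the inequality with

$$\Lambda=CR_n(1+U)+C2^{-l_1}\sum_t\|\xi_t\|_2,$$

whose expectation is at most $CR_n$. ∎

### A.10 Proof of Lemma A.3

Let $N=\lceil20n\log n\rceil$. Take a $\delta$-shattered tree of depth $N$, with one function attached to each leaf. Let $\mathcal L$ be any set of at least two leaves.

Walk down from the root, always entering a child that has at least half of the remaining members of $\mathcal L$. In $N$ steps, exactly $|\mathcal L|-1$ members are left behind. At some node, therefore, both children have at least $|\mathcal L|/(2N)$ members. Let $x$ be the point at that node.

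Partition $[-1,1]$ into $2n^2$ intervals of length $n^{-2}$. In each child, keep the members of $\mathcal L$ whose value at $x$ lies in the most frequent interval. This gives two sets $\mathcal L^\pm$, each of size at least $|\mathcal L|/(4Nn^2)$. Let $a^\pm$ be the value at $x$ of one member of $\mathcal L^\pm$. Shattering gives $a^+-a^-\ge\delta$, and every member of $\mathcal L^\pm$ is within $n^{-2}$ of $a^\pm$ at $x$.

Start with all $2^N$ leaves and repeat this operation within $\mathcal L^+$ and $\mathcal L^-$. It can be continued to depth $n$ provided $2^N\ge2(4Nn^2)^n$. This holds because $4Nn^2\le160n^4$ and, for $n\ge2$,

$$20(\log2)\,n\log n\ge\log2+n\log160+4n\log n.$$

Choose $f_b$ from the final set indexed by $b$. ∎

### A.11 Proof of Lemma A.4

Assume $k=\mathrm{fat}_\delta<\infty$. Given a nonempty $\mathcal V\subseteq\mathcal F_0$ and a point $x$, partition $\mathcal V$ according to the interval $[i\delta,(i+1)\delta)$ containing $f(x)$.

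Two parts whose indices differ by at least two cannot both have the same dimension as $\mathcal V$. Otherwise their trees could be joined below $x$, giving a deeper tree shattered by $\mathcal V$. So there is a prediction in $[-1,1]$ that is within $\delta$ of $f(x)$ for every $f$ in a part of full dimension.

An expert is specified by a list of at most $k$ rounds, with an interval for each. It starts from $\mathcal V=\mathcal F_0$. At a listed round, it outputs a point of $[-1,1]$ in the listed interval and replaces $\mathcal V$ by the corresponding part. At other rounds, it outputs the prediction above, or zero if $\mathcal V$ is empty.

Given $f$ and a covariate sequence, list each round at which the prediction would miss $f(x_t)$ by more than $\delta$, together with the correct interval. Each such round lowers the dimension of $\mathcal V$, which always contains $f$. There are therefore at most $k$ such rounds, and the resulting expert is within $\delta$ of $f$ throughout. The number of experts is at most $\{1+n(2/\delta+2)\}^k\le(5n/\delta)^k$. ∎
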